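# The Price of Affine Estimators in Wasserstein Distributionally Robust CVaR Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al Taha and Bitar compute affine estimators that minimize the worst-case conditional value-at-risk (CVaR) of the squared error over a type-2 Wasserstein ball. We determine how much nonlinear estimators can improve on them under log-concavity. Let $m$ be the dimension of the observation, $\alpha$ the risk level, and $p=\log(e/\alpha)$. For a scalar signal, the largest ratio between the optimal affine risk and the optimal unrestricted risk is $1+\Theta\big(\frac mp\log(e+\frac pm)\big)$, at every radius. For a signal of dimension $n\le m$ in a linear model with independent log-concave sources, it is $\Theta(m/p+\min\{n,p\})$. Strong risk aversion therefore makes affine estimators optimal for scalar signals, whereas for $n=m$ they can lose a factor of order at least $\sqrt m$ at every risk level. Up to constant factors, the bounds extend to finitely supported nominal distributions whose ambiguity set contains such a model.

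## I. Introduction

A forecaster who wants to control rare, large errors must choose both a risk criterion and a class of predictors. Al Taha and Bitar [1] use the worst-case CVaR of the squared error over a Wasserstein ball. They show that, for a finitely supported nominal distribution, the best affine predictor solves a semidefinite program (SDP). They leave nonlinear classes, such as neural networks, for future work. We ask how much such an extension can gain.

Without assumptions the gain is unbounded: take three samples that no affine map interpolates, and let the radius tend to zero. We therefore assume that the ambiguity set is centered at, or merely contains, a log-concave distribution. This covers linear models with independent Gaussian, uniform, exponential, or Laplace sources.

*Related Work.* For the mean squared error, Nguyen et al. [2] show that affine estimators are optimal in Wasserstein-robust linear measurement models with elliptical nominal distributions. Exact or approximate optimality of affine rules is classical when a linear functional of a deterministic signal in a convex set is estimated [3]–[5]. Foucart and Paouris [6] allow log-concave noise in that setting. Our two-point argument comes from this tradition. Those results take a worst case over signals, however, and their dimension-free constants do not carry over to a random signal.

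Our main external tool is the tensor estimate behind the recent proof of the logarithmic Brunn–Minkowski inequality [7]. Liu, Sun, and Xiong [8] use it without symmetry by projecting out affine functions. Theorem 1 below is a form of their variance bound, and we claim no credit for its method. We also use a scaling argument familiar from concentration of information [9], and Kashin's subspaces [10].

*Summary of Contributions.* We find the sharp dependence of the gain on the risk level and the dimensions, uniformly in the radius. For scalar signals (Theorem 3), this follows from a large-deviation comparison between the CVaR of linear functionals and the overlap of a log-concave density with its translates (Theorem 2). For vector signals (Theorem 4), a second source of nonlinear gain appears, which grows with risk aversion. Explicit examples match both upper bounds.

*Organization.* Section II formulates the problem. Section III states the bounds, and Section IV gives the extremal examples. Section V concludes. The proofs are in the appendix.

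*Notation.* The Euclidean, $\ell_1$, and Frobenius norms are $|\cdot|$, $|\cdot|_1$, and $\|\cdot\|_F$. The Euclidean and $\ell_1$ unit balls are $\mathbb B$ and $\mathbb B_1$. The support function of a set $\mathcal C$ is $h_{\mathcal C}$, and a star denotes convex conjugation. The letters $c,C$ denote positive constants that may change between lines. They are universal except in Appendix A. We write $\mathsf E$ for a standard exponential random variable.

## II. Problem Formulation

Let $z=(x,y)\in\mathbb R^n\times\mathbb R^m$ have nominal distribution $P_0$, and let $d=n+m$. Given $r\ge0$ and $\alpha\in(0,1]$, the risk of an estimator $\psi:\mathbb R^m\to\mathbb R^n$ is
$$R(\psi)=\sup_{W_2(P,P_0)\le r}\mathrm{CVaR}^\alpha_P\big(|x-\psi(y)|^2\big),$$
where $\mathrm{CVaR}^\alpha(\ell)=\sup\{\mathbb E[w\ell]:0\le w\le1/\alpha,\ \mathbb Ew=1\}$. Let $J_{\rm aff}$ be the infimum of $R$ over affine maps, as in [1]. Let $J_{\rm all}$ be the infimum over all Borel maps. Throughout,
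$$q=\log(1/\alpha),\qquad p=q+1,\qquad \rho=r/\sqrt\alpha.$$

**Definition 1.** The *price of affine estimators* $\Pi(n,m,\alpha)$ is the supremum of $J_{\rm aff}/J_{\rm all}$ over all $r\ge0$ and all $P_0$ with a log-concave density. The price $\Pi_{\rm ind}(n,m,\alpha)$ is the same supremum restricted to *linear models* $z=z_0+B\xi$, where $B$ is invertible and $\xi_1,\dots,\xi_d$ are independent with log-concave densities.

We use three elementary facts. First, $\|X\|_\alpha:=\mathrm{CVaR}^\alpha(|X|^2)^{1/2}$ is a norm. It respects stochastic dominance of $|X|$, does not increase under conditional expectation, and is at most $\alpha^{-1/2}\|X\|_{L^2}$. Also, $\|\mathsf E\|_\alpha=\|q+\mathsf E\|_{L^2}\in[p,\,q+\sqrt2]$.

Second, the triangle inequality gives, for every $L$-Lipschitz $\psi$,
$$\sqrt{R(\psi)}\le\|x-\psi(y)\|_\alpha+\rho\sqrt{1+L^2},\tag{1}$$
where the norm is taken under $P_0$. Lipschitz maps are dense in $L^2$, so $J_{\rm all}$ is continuous at $r=0$. By rescaling $z$, both prices are unchanged if $r$ is fixed at any positive value.

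Third, for nonnegative losses,
$$\mathrm{CVaR}^{\alpha}\le\mathrm{CVaR}^{\alpha/e}\le e\,\mathrm{CVaR}^{\alpha}.\tag{2}$$

## III. Sharp Bounds

### A. Comparing CVaR with Overlaps

We begin with the supporting variance inequality. We include a proof because we need it for general smooth potentials.

**Theorem 1** (Adapted from [7], [8]). *Let $\mu=e^{-V}dy$ be a probability measure on $\mathbb R^m$, where $V$ is smooth and $\epsilon I\preceq\nabla^2V\preceq I/\epsilon$ for some $\epsilon>0$. If $g$ is smooth and $-\nabla^2V\preceq\nabla^2g\preceq\nabla^2V$, then*
$$\min_{a,b}\ \mathbb E_\mu\big(g(y)-a^\top y-b\big)^2\le m.$$

Now let $P_0$ have a log-concave density $f$, and let $\alpha<1$. Define
$$\omega(v)=\int\min\{f(z),f(z+v)\}\,dz,\qquad \mathcal C=\{v\in\mathbb R^d:\omega(v)\ge\alpha\}.$$
The overlap $\omega$ is continuous and even, vanishes at infinity, and is log-concave by Prékopa's theorem. Hence $\mathcal C$ is a symmetric convex body. It limits the performance of every estimator.

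**Lemma 1.** *If $u\in\mathbb R^n$ and $(u,0)\in\frac12\mathcal C+\rho\mathbb B$, then $J_{\rm all}\ge|u|^2$.*

The same body controls the risk of affine estimators.

**Theorem 2.** *For every $\theta\in\mathbb R^d$,*
$$S(\theta):=\min_b\|\theta^\top z-b\|_\alpha\le\tfrac12K\,h_{\mathcal C}(\theta),$$
*where one may take*

1. *$K=20\big(1+\sqrt{(d-1)/q}\big)$ if $q\ge1$;*
2. *$K=(1+3/q)/(1-3\beta)$, with $\beta=\frac dq\log\frac qd$, if $q\ge20d$.*

### B. Scalar Signals

**Theorem 3.** *For all $m\ge1$ and $\alpha\in(0,1]$,*
$$c\,\frac mp\log\Big(e+\frac pm\Big)\ \le\ \Pi(1,m,\alpha)-1\ \le\ C\,\frac mp\log\Big(e+\frac pm\Big).$$
*The lower bound also holds for $\Pi_{\rm ind}$.*

The content of the theorem is its dependence on $\alpha$. Transferring a mean-square bound to CVaR by the usual comparison of log-concave moments would multiply the ratio by $p^2$. Instead, the ratio falls like $1/p$ until $p$ reaches $m$. It stays bounded exactly when $m=O(p)$, and it tends to one exactly when $m=o(p)$.

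### C. Vector Signals

**Theorem 4.** *For all $1\le n\le m$ and $\alpha\in(0,1]$,*
$$c\Big(\frac mp+\min\{n,p\}\Big)\ \le\ \Pi_{\rm ind}(n,m,\alpha)\ \le\ C\Big(\frac mp+\min\{n,p\}\Big).$$
*Moreover, $\Pi_{\rm ind}(n,m,\alpha)\le\Pi(n,m,\alpha)\le n\,\Pi(1,m,\alpha)$.*

For large $n=m$, the price $\Pi_{\rm ind}$ is not monotone in the risk level. It has order $m$ at $\alpha=1$, falls to order $\sqrt m$ at $\alpha=e^{-\sqrt m}$, and returns to order $m$ for $\alpha\le e^{-m}$.

### D. Finitely Supported Nominal Distributions

The bounds transfer to the setting of [1, Theorem 3].

**Corollary 1.** *Let $r>0$, and let $P_0$ be any distribution within $W_2$ distance $tr$ of one with a log-concave density. Then*
$$J_{\rm aff}\le(1+2t)^2\,\Pi(n,m,\alpha)\,J_{\rm all}.$$
*For every $t>0$, there are such $P_0$, uniform on finite sets, with ratios arbitrarily close to $\Pi(n,m,\alpha)$. The same statements hold for linear models and $\Pi_{\rm ind}$.*

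In particular, if the ambiguity set contains a log-concave data-generating distribution, no estimator improves on the value of the SDP in [1] by more than a factor $9\Pi$.

## IV. Examples

Two linear models give the lower bounds. By Section II, it suffices to analyze them at $r=0$.

*Example 1 (One-sided sources).* Let $\xi_0,\dots,\xi_m$ be independent standard exponentials. Set
$$x=\xi_0+\dots+\xi_m,\qquad y_j=\xi_j-\xi_0\quad(j=1,\dots,m).$$
The best affine estimator is constant. In contrast, the piecewise linear map
$$\psi(y)=\textstyle\sum_jy_j-(m+1)\min\{0,y_1,\dots,y_m\}$$
has error $(m+1)\min_j\xi_j$, which is a standard exponential. This example attains the lower bound in Theorem 3.

*Example 2 (Spikes).* By Kashin's theorem [10], there is a $k$-dimensional subspace of $\mathbb R^{2k}$ on which $|v|_1\ge c\sqrt k|v|$. Let the rows of $U$ and $U'$ be orthonormal bases of this subspace and its orthogonal complement. Set
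$$x=U\xi,\qquad y=U'\xi,$$
where the coordinates of $\xi$ are independent with density $\frac12e^{-|s|}$. Every affine estimator is exposed to a spike in some coordinate of $\xi$, whereas $\ell_1$ minimization attenuates all spikes. For $k\le p$, the ratio of the risks is at least $ck$.

## V. Conclusion

We determined, up to universal constants, how far the estimators of [1] can be improved for scalar log-concave models and for vector linear models with $n\le m$. The constants are not optimized. For general log-concave vector models with $n\le m$, we only place the price between the orders $m/p+\min\{n,p\}$ and $n(1+m/p)$. These agree when $n$ is bounded or $p\ge m$. We conjecture that the lower one is always correct.

## Appendix

### A. Proof of Theorem 1

We follow the method of [7], [8]. Translate $\mu$ to have mean zero. Write $H=\nabla^2V$ and $\mathbb E=\mathbb E_\mu$, and sum over repeated indices.

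*Step 1 (Moment map).* We claim that there is a smooth convex $\varphi$, with $0\prec\nabla^2\varphi\preceq I/\epsilon$, whose gradient is a diffeomorphism of $\mathbb R^m$ pushing $e^{-\varphi}$ to $\mu$.

Let $\mu_R$ be the normalized and recentered restriction of $\mu$ to $R\mathbb B$. By [11, Theorem 1], it has a smooth moment potential $\varphi_R$ with $b:=\sup\|\nabla^2\varphi_R\|<\infty$. Caffarelli's contraction theorem [12] gives $b\le\sqrt{b/\epsilon}$, so $b\le1/\epsilon$.

Translate $\varphi_R$ so that it is minimized at zero. Convexity gives
$$(v^\top\nabla\varphi_R(s))_+\le\varphi_R(v)-\varphi_R(0)+s^\top\nabla\varphi_R(s).$$
Integrating against $e^{-\varphi_R(s)}ds$ yields, uniformly for large $R$,
$$c|v|-m\le\varphi_R(v)-\varphi_R(0)\le|v|^2/(2\epsilon).$$
Thus $\varphi_R(0)$ is bounded, and a subsequence converges in $C^1_{\rm loc}$. By dominated convergence, the gradient of the limit $\varphi$ pushes $e^{-\varphi}$ to $\mu$. Both densities are positive and locally Lipschitz on $\mathbb R^m$. Regularity of monotone transport [13], followed by bootstrapping, proves the claim.

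*Step 2 (Double divergence).* Set $\tau=(\nabla^2\varphi^*)^{-1}$ and $T=\nabla^3\varphi^*$, so that $\partial_k\tau_{ij}=-\tau_{ia}T_{abk}\tau_{bj}$. Let $\delta_i=\partial_iV-\partial_i$ be the adjoint of $\partial_i$ in $L^2(\mu)$. Differentiating the change-of-variables identity
$$V=y^\top\nabla\varphi^*-\varphi^*-\log\det\nabla^2\varphi^*$$
gives $\delta_i\tau_{ij}=y_j$. Consequently,
$$\mathbb E\operatorname{tr}(\tau H)=\mathbb E\,y^\top\nabla V=m.\tag{3}$$

Define the symmetric operator
$$\mathcal Lu=\delta_i(\tau_{ij}\partial_ju)=y^\top\nabla u-\operatorname{tr}(\tau\nabla^2u).$$
For $u\in C_c^\infty$, put
$$U=\nabla^2u,\quad N=\tau U,\quad M=\tau U\tau,\quad W=\tau\nabla(\mathcal Lu-u),\quad f_u=\mathcal L(\mathcal L-1)u.$$
Both $\delta_iM_{ij}$ and $W_j$ expand to $\tau_{jb}(y_aU_{ab}-\tau_{ia}\partial_{iab}u+M_{ia}T_{iab})$. Since $f_u=\delta_jW_j$, every smooth $g$ satisfies
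$$\mathbb E f_ug=\mathbb E\operatorname{tr}(M\nabla^2g).\tag{4}$$

*Step 3 (Tensor estimate).* We show that
$$\mathbb Ef_u^2\ge Y:=\mathbb E\operatorname{tr}(HM\tau^{-1}M).\tag{5}$$
The commutator of $\partial_i$ and $\delta_k$ is $H_{ik}$. Therefore
$$\mathbb Ef_u^2=\mathbb EW^\top HW+\mathbb E\operatorname{tr}\big((DW)^2\big).$$
Both $N$ and the Jacobian $DW$ equal $\tau$ times a symmetric matrix, so $\operatorname{tr}((DW-N)^2)\ge0$. It follows that
$$\mathbb Ef_u^2\ge2\mathbb EN_{ij}\partial_iW_j-\mathbb E\operatorname{tr}N^2.\tag{6}$$

For a compactly supported matrix field $P$ and a symmetric field $Q$,
$$\mathbb EP_{ij}\partial_i\delta_kQ_{kj}=\mathbb E\operatorname{tr}(HPQ)+\mathbb E\,\partial_kP_{ij}\,\partial_iQ_{kj}.$$
Apply this identity to $(P,Q)=(N,M)$ and to $(N^2,\tau)$. The right side of (6) becomes
$$Y+\mathbb E\big[2\,\partial_kN_{ij}\,\partial_iM_{kj}-\partial_k(N^2)_{ij}\,\partial_i\tau_{kj}\big].$$
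The bracket is invariant under linear coordinate changes, so we may evaluate it at a point where $\tau=I$. There,
$$G_{ijk}:=\partial_kN_{ij}=\partial_{ijk}u-T_{ika}U_{aj}$$
is symmetric in $i,k$, and
$$\partial_iM_{kj}=G_{ijk}-T_{ija}U_{ak},\qquad \partial_k(N^2)_{ij}\,\partial_i\tau_{kj}=-G_{ijk}(T_{ika}U_{aj}+T_{ija}U_{ak}).$$
The bracket thus equals $G_{ijk}(G_{ijk}+G_{ikj})=\frac12\sum_{i,j,k}(G_{ijk}+G_{ikj})^2\ge0$. This proves (5).

The hypothesis on $g$ bounds $|\operatorname{tr}(M\nabla^2g)|$ by the nuclear norm of $H^{1/2}MH^{1/2}$, and hence by $\operatorname{tr}(HM\tau^{-1}M)^{1/2}\operatorname{tr}(\tau H)^{1/2}$. By (3)–(5),
$$|\mathbb Ef_ug|\le\sqrt m\,\|f_u\|_{L^2}.$$

*Step 4 (Density).* It remains to show that any $w\in L^2(\mu)$ orthogonal to every $f_u$ is affine. By elliptic regularity, $w$ is smooth, and $k=\mathcal Lw$ satisfies $\mathcal Lk=k$.

Let $\chi(y)=\chi_0(y/R)$ be a standard cutoff, and write $|v|_\tau^2=v^\top\tau v$. Since $\tau$ is bounded, $|\nabla\chi|_\tau\le C/R$. Also, $\mathcal L\chi$ is uniformly bounded and tends to zero pointwise as $R\to\infty$.

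Testing $\mathcal Lk=k$ against $\chi^6k$ gives $\mathbb E\chi^6|\nabla k|_\tau^2\le C\mathbb E\chi^4k^2$. Hence
$$\mathbb E\chi^4k^2=\mathbb Ew\,\mathcal L(\chi^4k)\le C\|w\|_{L^2}(\mathbb E\chi^4k^2)^{1/2},$$
so $k\in L^2$. Testing $\mathcal Lw=k$ against $\chi^2w$ gives $\mathbb E|\nabla w|_\tau^2<\infty$. Therefore $u=\chi w$ satisfies $u\to w$ and $\mathcal Lu\to k$ in $L^2$.

Since $\mathbb Ek(\mathcal Lu-u)=0$, identity (4) with $g=u$ gives
$$\mathbb E\operatorname{tr}\big((\tau\nabla^2u)^2\big)=\mathbb E(\mathcal Lu-k)(\mathcal Lu-u)\longrightarrow0.$$
Thus $\nabla^2w=0$. ∎

### B. Proofs of Lemma 1 and Theorem 2

For Lemma 1, write $(u,0)=v/2+\delta$ with $v\in\mathcal C$ and $|\delta|\le\rho$. The function
$$k(z)=\frac{\alpha}{2\omega(v)}\min\{f(z),f(z+v)\}$$
has mass $\alpha/2$. Both $k$ and $k(\cdot-v)$ are at most $f/2$. Move the first piece by $-\delta$ and the second by $\delta$, at squared transport cost $\alpha|\delta|^2\le r^2$.

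The moved mass consists of pairs with equal observations and signals that differ by $2u$. Every estimator has average loss at least $|u|^2$ on this mass, which totals $\alpha$. This proves the lemma. We now prove Theorem 2.

*Step 1 (Smoothing).* Convolve $f$ with $\mathcal N(0,\epsilon I)$, multiply by $e^{-\epsilon|z|^2/2}$, and normalize. As $\epsilon\downarrow0$, these densities converge to $f$ in $L^1$ and in $W_2$. Thus $S(\theta)$ converges, the overlaps converge uniformly, and the upper limit of the support functions is at most $h_{\mathcal C}(\theta)$. We may therefore assume that $-\log f$ is smooth, with Hessian bounded above and below by positive multiples of $I$.

*Step 2 (Part 1: conditional fluctuations).* The seminorm $S$ is the support function of a convex set. To place that set inside $\frac K2\mathcal C$, it suffices to find, for each $v\in\partial\mathcal C$, a vector $\theta$ with $\theta^\top v=1$ and $S(\theta)\le K/2$.

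Choose linear coordinates $z=(x,y)\in\mathbb R\times\mathbb R^m$, with $m=d-1$, in which $v=(q,0)$. Since $\omega(v)=e^{-q}$, log-concavity gives $\omega(s,0)\le e^{q-s}$ for all $s\ge0$.

Let $x_0(y)$ be the mode of $f(\cdot,y)$. The density is monotone on each side of the mode, so
$$\mathbb P(|x-x_0(y)|>s)\le\omega(s,0).\tag{7}$$
Define $e^{-V_\pm(y)}=\int e^{\pm x/2}f(x,y)\,dx$. Marginalization preserves the two Hessian bounds, so $V_\pm$ are smooth and strongly convex with bounded Hessians. The factors $e^{\pm x_0(y)/2}$ cancel in $e^{-V_+-V_-}$. Hence (7) yields
$$\int e^{-(V_++V_-)/2}\,dy\le\mathbb Ee^{|x-x_0(y)|/2}\le2e^{q/2}.\tag{8}$$

*Step 3 (Part 1: one affine correction for both tails).* For $|t|<1$, put
$$V_t=\tfrac{1+t}2V_++\tfrac{1-t}2V_-,\qquad\Phi(t,a)=\log\int e^{-V_t(y)-a^\top y}\,dy.$$
Hölder's inequality gives $\log\mathbb Ee^{tx/2-a^\top y}\le\Phi(t,a)$.

Choose $\lambda\in(0,1)$ with $\lambda/(1-\lambda)=\sqrt{q/m}$. Let $\bar a$ minimize the coercive function $\Phi(\lambda,a)+\Phi(-\lambda,-a)$. At the minimum, the two corresponding probability measures have the same mean. Translate $y$ to make this mean zero. Then $\phi(t):=\min_a\Phi(t,a)$ satisfies $\phi(\pm\lambda)=\Phi(\pm\lambda,\pm\bar a)$.

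By the implicit function theorem, $\phi$ is smooth, and $\phi''$ is the Schur complement of $\nabla_a^2\Phi$ in $\nabla^2\Phi$. This equals the squared $L^2$ distance from $g=(V_+-V_-)/2$ to the affine functions, under the minimizing measure. Since $\pm(1-|t|)\nabla^2g\preceq\nabla^2V_t$, Theorem 1 gives $\phi''(t)\le m/(1-|t|)^2$. Using (8),
$$\phi(\lambda)+\phi(-\lambda)\le2\phi(0)+\frac{m\lambda^2}{(1-\lambda)^2}\le2q+\log4.$$

For a suitable $b$, the variable $X=\lambda x/2-\bar a^\top y-b$ therefore satisfies $\mathbb Ee^{\pm X}\le2e^q$. Thus $|X|$ is stochastically dominated by $q+\log4+\mathsf E$, and
$$\|X\|_\alpha\le2q+\log4+\sqrt2\le5q.$$
The vector $\theta=\frac2{\lambda q}(\lambda/2,-\bar a)$ has $\theta^\top v=1$ and $S(\theta)\le10/\lambda=K/2$.

*Step 4 (Part 2).* Translate the mode of $f$ to zero. Put $U=\log(f(0)/f)$ and $\eta=d/q$, and note that $\eta\le\beta\le1/6$.

Convexity gives $U(\eta z)\le\eta U(z)$, so $\mathbb Ee^{(1-\eta)U}\le\eta^{-d}=e^{q\beta}$. Thus $(1-\eta)U$ is stochastically dominated by $q\beta+\mathsf E$. With $T=q(1+\beta)/(1-\eta)$, it follows that
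$$\|(U/T-1)_+\|_\alpha\le\sqrt2/q.$$

Let $D$ and $b$ be the length and midpoint of the range of $\theta^\top z$ on $\{U\le T\}$. This range contains zero. If $U(z)>T$, then $Tz/U(z)\in\{U\le T\}$. Hence
$$|\theta^\top z-b|\le D/2+D(U/T-1)_+,$$
and so $S(\theta)\le\frac D2(1+3/q)$.

Now let $z_1,z_2\in\{U\le T\}$ and $\kappa=1-3\beta$. Convexity gives $f(\kappa z_i+(1-\kappa)z)\ge e^{-\kappa T}f(z)$. Therefore
$$\omega(\kappa(z_2-z_1))\ge(1-\kappa)^de^{-\kappa T}\ge e^{-q\beta-\kappa T}\ge e^{-q}.$$
Here we used $1-\kappa\ge\eta$ and $(1-3\beta)(1+\beta)\le(1-\beta)^2$. Thus $h_{\mathcal C}(\theta)\ge\kappa D$, which proves Part 2. ∎

### C. Proof of Theorem 3

*Step 1 (Upper bound).* Suppose that $q\ge1$. Let $s$ be maximal with $(s,0)\in\frac12\mathcal C+\rho\mathbb B$. A supporting hyperplane at this point gives $\theta=(1,-a)$ with $s=\frac12h_{\mathcal C}(\theta)+\rho|\theta|$. By (1), Theorem 2, and Lemma 1,
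$$\sqrt{J_{\rm aff}}\le S(\theta)+\rho|\theta|\le Ks\le K\sqrt{J_{\rm all}}.$$
If $q\ge20(m+1)$, Part 2 gives $K^2-1\le C\beta$, as required. For all other $\alpha$ we have $p\le41m$. Part 1 at level $\alpha/e$, together with (2), then gives
$$\Pi(1,m,\alpha)\le400e\big(1+\sqrt{m/p}\big)^2\le Cm/p.$$

*Step 2 (Lower bound for bounded $q$).* In Example 1, an affine error has the form $\sum_jc_j\xi_j-b$ with $\sum_jc_j=m+1$. Averaging over permutations shows that $c_j\equiv1$ is optimal. Put $Q_k=\min_b\|\xi_0+\dots+\xi_{k-1}-b\|_\alpha^2$. Then $J_{\rm aff}=Q_{m+1}$ and $J_{\rm all}\le Q_1$.

Since $|\mathsf E-q/2|\le q/2+(\mathsf E-q)_+$, we have $Q_1\le(q+3)^2/4$. Using CVaR weights that depend only on $\xi_0$ gives $Q_{m+1}\ge Q_1+m$. The ratio is thus at least $1+4m/(q+3)^2$. This suffices for $q\le4e^8$.

*Step 3 (Lower bound for $q>4e^8$).* Let $D>0$ solve
$$D-m\log\Big(1+\frac D{m+1}\Big)=q-1.\tag{9}$$
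The density $\gamma(s)\propto s^me^{-s}$ of $x$ satisfies $\gamma(s+D)\ge e^{1-q}\gamma(s)$ for $0<s\le m+1$. A log-concave variable lies below its mean with probability at least $1/e$ [14]. So the overlap of $\gamma$ at shift $D$ is at least $\alpha$. Lemma 1 with no observation gives $Q_{m+1}\ge D^2/4$. Hence the ratio is at least $D^2/(q+3)^2$.

Suppose that $m\le4q$. We have $D\ge q-1$ and $m\log(1+\frac q{4m})\ge\log(1+\frac q4)\ge8$. Thus (9) gives
$$D\ge q+3+\frac m2\log\Big(1+\frac q{4m}\Big),$$
which proves the claim in this case.

If $m>4q$, use $\log(1+s)\ge s-s^2/2$ and $D\ge2$ in (9) to get $D^2\ge m(q-1)$. The ratio is then at least $m/(2q)\ge1+m/(4q)$. ∎

### D. Proof of Theorem 4

For the upper bound, we first bound $J_{\rm aff}$ by the trace of a regression error covariance. We then control its leading eigenvalues by overlaps, and the others by Fisher information.

By (2), it suffices to prove $J_{\rm aff}\le C(d/q+\min\{n,q\})J_{\rm all}$ for $q\ge1$. Normalize so that $z=B\xi$ and each $\xi_j$ has mean zero and variance one. Its density $f_j$ is then at most one, and $\mathbb P(|\xi_j|>s)\le e^{1-s}$ [14].

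*Step 1 (A large-deviation body).* Let $\xi'$ be an independent copy of $\xi$. Following [15], define
$$\Lambda_j(t)=\log\mathbb Ee^{t(\xi_j-\xi_j')},\qquad\mathcal K=\Big\{v:\sum_j\Lambda_j^*(v_j)\le q\Big\}.$$
Lagrange duality gives $h_{\mathcal K}(\theta)=\inf_{s>0}s\big(q+\sum_j\Lambda_j(\theta_j/s)\big)$. By Chernoff's bound, $\theta^\top(\xi-\xi')$ exceeds $t\,h_{\mathcal K}(\theta)$ with probability at most $e^{-tq}$ for $t\ge1$. Hence
$$\|\theta^\top\xi\|_{L^{2q}}\le Ch_{\mathcal K}(\theta),\qquad\text{and in particular}\qquad\mathbb B\subseteq C\mathcal K.\tag{10}$$

We also claim that
$$\mathcal K\subseteq C(\sqrt q\,\mathbb B+q\mathbb B_1),\qquad B(\mathcal K\cap q\mathbb B_1)\subseteq6\,\mathcal C.\tag{11}$$
The tail bound gives $\Lambda_j(t)\le Ct^2$ for $|t|\le c$. Thus $\Lambda_j^*(s)\ge c\min\{s^2,|s|\}$, which proves the first inclusion.

For the second, let $e^{-N_j}$ be the overlap function of $f_j$, so that $N_j$ is convex and $N_j(0)=0$. Let $X_j$ be the distance from $\xi_j$ to a mode. By (7), $N_j(X_j)$ is stochastically dominated by $\mathsf E$. Young's inequality $|t|X_j\le\frac12N_j^*(2t)+\frac12N_j(X_j)$ then gives $\Lambda_j(t)\le N_j^*(2t)+\log4$. Conjugating,
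$$N_j(s/2)\le\Lambda_j^*(s)+\log4.$$
Since $f_j\le1$ is unimodal, $e^{-N_j(s)}\ge1-|s|$, so $N_j(s/2)\le|s|$ for $|s|\le1$. Thus $N_j(s/2)\le\Lambda_j^*(s)+2|s|$ for all $s$.

For $v\in\mathcal K\cap q\mathbb B_1$, we obtain $\sum_jN_j(v_j/2)\le3q$, and hence $\sum_jN_j(v_j/6)\le q$. The overlap of a product is at least the product of the overlaps. This proves (11).

*Step 2 (A least favorable covariance).* Paouris' inequality, in the form of [16], states that every log-concave vector $X$ satisfies
$$\|X\|_{L^s}\le C\Big(\mathbb E|X|+\sup_{|u|=1}\|u^\top X\|_{L^s}\Big),\qquad s\ge1.$$
Hölder's inequality gives $\|X\|_\alpha\le\sqrt e\,\|X\|_{L^{2q}}$. Combining these with (1) and (10), and writing $F=[I_n,-A]$, we get
$$J_{\rm aff}\le C\min_A\max_\Gamma\operatorname{tr}(F\Gamma F^\top).$$
The maximum is over the compact convex set of matrices
$$\Gamma=B(I+\mathbb Evv^\top)B^\top+\Delta,$$
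where $v$ is a symmetric random vector in $\mathcal K$, $\Delta\succeq0$, and $\operatorname{tr}\Delta\le\rho^2$.

Let $\Gamma_{x|y}$ denote the least value of $F\Gamma F^\top$ in the semidefinite order, that is, the Schur complement. By the minimax theorem, some $\Gamma$ satisfies
$$J_{\rm aff}\le C\sum_{i=1}^n\sigma_i^2,\tag{12}$$
where $\sigma_1^2\ge\dots\ge\sigma_n^2>0$ are the eigenvalues of $\Gamma_{x|y}$.

Fix this $\Gamma$, and let $k=\min\{n,\lceil3q\rceil\}$. By (11), write $v=v'+v''$ with $|v'|\le C\sqrt q$ and $|v''|_1\le Cq$.

*Step 3 (Leading eigenvalues).* Let $\zeta\sim\mathcal N(0,I)$, $\delta\sim\mathcal N(0,\Delta)$, and $v$ be independent. Then $\tilde z=B(\zeta+v)+\delta$ has covariance $\Gamma$.

Let $w_1,\dots,w_k$ be the normalized leading principal components of the residual from the linear regression of $\tilde x$ on $\tilde y$. They are orthonormal in $L^2$, and $\mathbb Ew_i\tilde z=(\sigma_iu_i,0)$ with orthonormal vectors $u_i$.

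Bessel's inequality gives $\sum_i|\mathbb Ew_iv'|^2\le Cq$. So, for some choice of signs, $w=\sum_i\pm w_i$ satisfies $|\mathbb Ewv'|\le C\sqrt q$. We have
$$\mathbb Ew\tilde z=(u,0)=Ba+\mathbb Ew\delta,\qquad |u|^2=\sum_{i\le k}\sigma_i^2,\qquad a:=\mathbb Ew(\zeta+v).$$
Since $\|w\|_{L^2}=\sqrt k$,
$$|\mathbb Ew\delta|\le\sqrt k\rho,\qquad|\mathbb Ew\zeta|\le\sqrt k,\qquad\mathbb Ewv\in\sqrt k\,\mathcal K.$$
By (10), $a\in C\sqrt k\,\mathcal K$. Also,
$$|a|_1\le\sqrt{dk}+C\sqrt{dq}+Cq\sqrt k.$$
Since $k\le4q$, (11) gives $(u,0)\in C(\sqrt k+\sqrt{d/q})(\frac12\mathcal C+\rho\mathbb B)$. Lemma 1 yields
$$\sum_{i\le k}\sigma_i^2\le C(k+d/q)J_{\rm all}.\tag{13}$$

*Step 4 (Remaining eigenvalues).* Suppose that $n>k$, so that $k\ge3q$. The matrix $\mathbb Ev'v'^\top$ has trace at most $Cq$. It is therefore bounded by $CI$ plus a positive semidefinite matrix of rank at most $q$.

Next, $v''v''^\top\preceq|v''|_1\operatorname{diag}(|v_j''|)$. Hence $\mathbb Ev''v''^\top\preceq Cq^2\operatorname{diag}(\lambda)$ for some $\lambda\ge0$ with $\sum_j\lambda_j\le1$. Set
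$$L=q+d/q,\qquad\eta_j=\min\{1,(1+q^2\lambda_j)/L\}.$$
The untruncated values sum to at most $q$. So $\sum_j\eta_j\le q$, and at most $q$ values are truncated. Therefore
$$\Gamma\preceq CL\,B\operatorname{diag}(\eta)B^\top+\Delta+G,\qquad G\succeq0,\quad\operatorname{rank}G\le2q.\tag{14}$$

We now split off a regular part of each source. For the intervals $I_t=\{f_j>t\}$, put
$$\chi_t=\min\{1,4\operatorname{dist}(\cdot,I_t^c)/\eta_j\},\qquad g_j=\int_0^1\chi_t^2\,dt.$$
Then $g_j\le f_j$ and $\int g_j\ge1-\eta_j/2$. By Cauchy–Schwarz,
$$\int\frac{(g_j')^2}{g_j}\le4\int_0^1\!\!\int(\chi_t')^2\le\frac{32}{\eta_j}.$$
Thus $f_j$ is a mixture of a density with Fisher information at most $64/\eta_j$ and an exceptional part of weight at most $\eta_j/2$. Sample these mixtures independently, and let $\mathcal E$ be the set of exceptional indices. By Markov's inequality, $|\mathcal E|\le q$ with probability at least $1/2$.

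Let $P_1=P_0*\mathcal N(0,\Delta)$. The mixture $(1-\alpha)P_0+\alpha P_1$ lies in the ambiguity set, so $R(\psi)\ge\mathbb E_{P_1}|x-\psi(y)|^2$.

Condition on $\mathcal E$ and on the exceptional values. Under $P_1$, the vector $z$ is then a constant plus $M\vartheta$, where $\vartheta$ has independent coordinates of Fisher information at most one, and
$$MM^\top=\Gamma^{\mathcal E}:=\tfrac1{64}B\operatorname{diag}(\eta_j1_{j\notin\mathcal E})B^\top+\Delta.$$
Let $M_x,M_y$ be the row blocks of $M$. Let $s$ be the negative gradient of the log-density of $\vartheta$, so that $\mathbb Ess^\top\preceq I$.

Take an orthonormal basis $(b_i)$ of $\ker M_y$. If $\psi$ has finite conditional mean squared error, integration by parts along $b_i$ gives $\mathbb E[(b_i^\top s)(x-\psi(y))]=M_xb_i$. By Bessel's inequality, that error is at least
$$\sum_i|M_xb_i|^2=\operatorname{tr}\Gamma^{\mathcal E}_{x|y}.$$
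This is the van Trees argument. Averaging shows that some $\mathcal E$ with $|\mathcal E|\le q$ satisfies $\operatorname{tr}\Gamma^{\mathcal E}_{x|y}\le2J_{\rm all}$.

For this set, (14) gives $\Gamma\preceq CL\Gamma^{\mathcal E}+G'$, where $G'\succeq0$ has rank at most $3q\le k$. If $F$ is optimal for $\Gamma^{\mathcal E}$, then
$$\Gamma_{x|y}\preceq F\Gamma F^\top\preceq CL\,\Gamma^{\mathcal E}_{x|y}+FG'F^\top.$$
Taking traces on the kernel of $FG'F^\top$ gives $\sum_{i>k}\sigma_i^2\le CLJ_{\rm all}$. Together with (12), (13), and $d\le2m$, this proves the upper bound.

*Step 5 (Lower bound).* Use Example 2 with $k=\min\{n,\lfloor p\rfloor\}$. Let $\hat\xi(y)$ be a Borel choice of an $\ell_1$-minimal solution of $U'\hat\xi=y$. Then $\xi-\hat\xi$ lies in the Kashin subspace, so
$$|x-U\hat\xi(y)|\le C|\xi|_1/\sqrt k.$$
Since $\mathbb Ee^{|\xi|_1/2}=4^k$, we have $\||\xi|_1\|_\alpha\le Cp$. Hence $J_{\rm all}\le Cp^2/k$.

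An affine error has the form $(U-AU')\xi-b$, and symmetry allows us to take $b=0$. Since $\|U-AU'\|_F^2\ge k$, some column $j$ has squared norm at least $1/2$. Conditioning on $\xi_j$ gives $J_{\rm aff}\ge\frac12\|\mathsf E\|_\alpha^2\ge p^2/2$. The ratio is at least $ck$.

Example 1 gives a ratio of at least $cm/p$. Pad either example to dimensions $(n,m)$ with independent Gaussian observations and independent Gaussian signals of vanishing variance. This does not reduce $J_{\rm aff}$, and it increases $J_{\rm all}$ by an arbitrarily small amount. Taking the larger of the two ratios proves the lower bound.

*Step 6 (General log-concave models).* Each marginal $(x_j,y)$ is log-concave. Its Wasserstein ball consists exactly of the marginals of the original ball, so its optimal unrestricted risk is at most $J_{\rm all}$. Stacking the $n$ scalar affine estimators and using subadditivity of CVaR gives $\Pi(n,m,\alpha)\le n\Pi(1,m,\alpha)$. ∎

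### E. Proof of Corollary 1

We display the center and radius as arguments. If $s\ge1$ and $W_2(P,P_0)\le sr$, then $s^{-2}P+(1-s^{-2})P_0$ is within distance $r$ of $P_0$. CVaR is concave in the distribution and the loss is nonnegative. Hence both optimal values satisfy
$$J(P_0,sr)\le s^2J(P_0,r).\tag{15}$$
If $P_*$ is log-concave and $W_2(P_*,P_0)\le tr$, the triangle inequality gives
$$J_{\rm aff}(P_0,r)\le J_{\rm aff}(P_*,(1+t)r)\le\Pi\,J_{\rm all}(P_*,(1+t)r)\le\Pi\,J_{\rm all}(P_0,(1+2t)r).$$
Now apply (15).

The triangle inequality and (15) also show that, for $r>0$, both values are $W_2$-continuous in the center. Uniform distributions on finite sets are $W_2$-dense, so approximating a nearly extremal model proves the second assertion. The same argument applies to linear models. ∎
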